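# Learning Multi-Head Attention with the Optimal Number of Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many value queries are needed to learn multi-head softmax attention exactly from its scalar output at the final token. For token dimension $d$ and $H$ canonical heads, Kim and Kim (2026) use $4Hd^2-2H+1$ queries of length at most $2H+1$. Under the same oracle and computational assumptions, we give a polynomial-time algorithm that uses exactly $H(d^2+d)$ queries, one per parameter, each of length $O(\sqrt H)$. It asks its queries in three rounds and recovers every canonical model with probability one. The count is optimal: with one query fewer, any adaptive randomized learner succeeds with probability zero on almost every model, whatever sequence lengths it uses. One additional query removes the need to know $H$ or any bound on it. Finally, if running time is unrestricted, $H(d^2+d)+1$ deterministic queries of length three suffice.

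## 1 Introduction

A multi-head attention layer (Vaswani et al. 2017) adds the outputs of several heads, so a learner with black-box access must separate the heads before it can recover them. Bhattamishra et al. (2026) solve the single-head problem with $O(d^2)$ value queries. Kim and Kim (2026) solve the general problem with $4Hd^2-2H+1$ queries, about four per parameter, on sequences whose length grows linearly in $H$. We ask for the exact number of queries required, and whether shorter sequences suffice.

Their algorithm interpolates a rational function from $2H$ responses and obtains the unordered pairs $(u^\top W_hq,\,u^\top v_h)$ for chosen vectors $u,q$. It loses a factor of two in each of two places. The values $u^\top v_h$ are recovered again for every new $q$, and about half of the interpolations serve only to decide which pairs belong to the same head.

We remove both losses by placing two different perturbed tokens in each sequence. The pole and the residue of a head then encode two new attention scores. We also choose the perturbations so that the leading digits of the residue-to-pole ratio spell out $v_h$, which identifies the head. When two heads share a value vector, this identification fails. We show that in this case one sample can be omitted, and that a single three-token query asked in its place matches all heads at once.

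**Contributions.** Write $N_\star=H(d^2+d)$.

1. **Recovery with one query per parameter.** A polynomial-time algorithm recovers every canonical model with probability one from exactly $N_\star$ queries of length at most $3\lceil2\sqrt H\rceil$ (Theorem 5.1). For $(d,H)=(128,8)$, it uses $132{,}096$ queries of length at most $11$, compared with $524{,}273$ queries of length at most $17$.
2. **A matching lower bound.** No learner can use fewer than $N_\star$ queries (Theorem 5.2).
3. **Recovery from three-token sequences.** Kim and Kim prove that length-three inputs determine the model but give no recovery procedure for them. We give a deterministic one with $N_\star+1$ queries, without a polynomial time bound (Theorem 5.3).

The supplementary material contains the deferred proofs and treats unknown $H$, nonadaptive queries, and low-rank heads.

## 2 Related Work

**Learning Attention with Queries.** The closest work is Kim and Kim (2026). We take from it the problem formulation, canonical identifiability, and the separation of heads by repeated-token rational interpolation. Wang et al. (2026) give another polynomial-time extraction algorithm, which Zheng, Chen, and Dong (2026) describe as also separating the poles of repeated-token responses. We have not verified its query count and omit it from Table 1. Our lower bound applies to every learner that uses this oracle. Zhang et al. (2026) recover heads on unknown orthogonal subspaces from Hessian queries. Zheng, Chen, and Dong extract a full Transformer block numerically from vector outputs.

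**Identification from Few Experiments.** Sontag (2002) shows that $2D+1$ generic experiments identify an analytic system with $D$ parameters, and that $D+1$ distinguish a fixed parameter from all inequivalent ones. Theorem 5.3 is an effective semialgebraic version of this dimension argument. Such arguments give neither a polynomial-time decoder nor the count $D$ itself.

| Result | Queries | Length | Adaptivity | Operations |
|---|---|---|---|---|
| Kim and Kim (2026) | $4Hd^2-2H+1$ | $2H+1$ | none | polynomial |
| **Theorem 5.1** | $H(d^2+d)$ | $O(\sqrt H)$ | three rounds | polynomial |
| Theorem C.2, fixed $k$ | $(1+2/k)Hd^2+O(Hd)$ | $O(\sqrt H)$ | none | polynomial |
| Theorem 5.3 | $H(d^2+d)+1$ | $3$ | full | finite |
| **Theorem 5.2** | at least $H(d^2+d)$ | any | any | any |

*Table 1: Exact recovery of $H$ canonical heads from scalar value queries.*

## 3 Definitions

### 3.1 Multi-Head Attention Model

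Let $[n]=\{1,\dots,n\}$. A model $M$ is a finite list of heads $(W_h,v_h)\in\mathbb R^{d\times d}\times\mathbb R^d$. On a sequence $X=[x_1^\top;\dots;x_N^\top]$ with final token $q=x_N$, it returns
$$
F_M(X)=\sum_h\frac{\sum_{i=1}^N e^{x_i^\top W_hq}\,x_i^\top v_h}{\sum_{i=1}^N e^{x_i^\top W_hq}}.
$$
In particular, $F_M([q^\top])=q^\top v_{\rm sum}$, where $v_{\rm sum}=\sum_hv_h$.

### 3.2 Canonical Representation

The function $F_M$ is unchanged if we combine heads with equal matrices by adding their value vectors, and then delete heads with value vector zero. The result is the canonical representation $\operatorname{Can}(M)=\{(W_h,v_h):h\in[H]\}$. Its matrices are pairwise distinct and its value vectors are nonzero. The value vectors need not be distinct, and we call the model *tied* if two of them are equal.

**Proposition 3.1 (Canonical identifiability; Kim and Kim 2026).** *Two models have the same canonical representation if and only if their outputs agree on all of $\mathbb R^{3\times d}$.*

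### 3.3 Problem Statement

**Value-query oracle.** The learner submits any finite real sequence $X$ and receives $F_M(X)$ exactly. A *round* is a batch of queries that depend only on the learner's randomness and the responses from earlier rounds.

**Recovery objective.** The learner must output $\operatorname{Can}(M)$. It knows $d$ and, unless stated otherwise, $H\ge1$. It knows no bound on the size or separation of the parameters. Probabilities are over the learner's randomness, with the target fixed.

**Computational assumptions.** As in Kim and Kim (2026), real arithmetic, comparisons, exponentials, logarithms, and univariate polynomial factorization are exact operations. Polynomial time means a number of such operations polynomial in $d$ and $H$.

## 4 Recovery Algorithm

### 4.1 Local Decoding with One or Two Perturbations

Let $q\in\mathbb R^d$, and let $B$ be a list of one or two vectors in $\mathbb R^d$. For integers $m,n\ge1$, let $X_{m,n}(B,q)$ consist of $n$ copies of $q+u$ for each $u\in B$, followed by $m$ copies of $q$. Define
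$$
r_h=\sum_{u\in B}e^{u^\top W_hq},\qquad
c_h=\frac1{r_h}\sum_{u\in B}e^{u^\top W_hq}\,u^\top v_h,\qquad
\mathcal R_{B,q}(z)=\sum_{h=1}^H\frac{c_hr_h}{z+r_h}. \tag{1}
$$
The case $|B|=n=1$ of the first identity below is due to Kim and Kim.

**Lemma 4.1 (Response identity).** *We have $F_M(X_{m,n}(B,q))=q^\top v_{\rm sum}+\mathcal R_{B,q}(m/n)$. If $B=(u)$, then also $\mathcal R_{B,q}(0)=u^\top v_{\rm sum}$.*

*Proof.* After cancelling $e^{q^\top W_hq}$, head $h$ outputs $q^\top v_h+nc_hr_h/(m+nr_h)$. Summing over $h$ gives the first claim. The second follows from $\mathcal R_{B,q}(0)=\sum_hc_h$. ∎

List the positive reduced fractions $m/n$ as $z_1,z_2,\dots$ in nondecreasing order of $m+2n$, and set $z_0=0$. Let $L_H\ge3$ be the value of $m+2n$ at $z_{2H}$. Once $v_{\rm sum}$ is known, a sample at any of $z_1,\dots,z_{2H}$ costs one query of length at most $L_H$.

At least half of the pairs in $[K]^2$ are coprime, because $\sum_{p\text{ prime}}p^{-2}<1/2$. Hence
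$$
L_H\le3\lceil2\sqrt H\rceil. \tag{2}
$$
For $H\ge2$, the fractions $1,2,\dots,2H-1$ and $1/2$ also show that $L_H\le2H+1$.

Call $\mathcal R(z)=\sum_{h=1}^Hc_hr_h/(z+r_h)$ *regular* if the $r_h$ are positive and distinct and the $c_h$ are nonzero. Then $\mathcal R=P/Q$ in lowest terms, with $Q=\prod_h(z+r_h)$ and $\deg P<H$.

**Lemma 4.2 (Rational interpolation).** *Let $\mathcal R=P/Q$ be regular and let $Z\subset[0,\infty)$ be finite. Let $\mathcal V$ be the space of polynomial pairs $(\tilde P,\tilde Q)$ with $\deg\tilde P<H$, $\deg\tilde Q\le H$, and $\tilde P=\mathcal R\tilde Q$ on $Z$.*

1. *If $|Z|=2H$, then $(P,Q)$ spans $\mathcal V$.*
2. *If $|Z|=2H-1$, then $\dim\mathcal V=2$. Every element outside the span of $(P,Q)$ satisfies $\tilde PQ-P\tilde Q=\gamma\prod_{\zeta\in Z}(z-\zeta)$ with $\gamma\ne0$.*

*Proof.* The polynomial $\tilde PQ-P\tilde Q$ vanishes on $Z$ and has degree below $2H$. By coprimality, it is zero only when $(\tilde P,\tilde Q)$ is a scalar multiple of $(P,Q)$. This proves the first claim. In the second case it gives the formula and $\dim\mathcal V\le2$. Equality holds because $2H-1$ equations constrain $2H+1$ coefficients. ∎

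Thus $2H$ samples, a linear solve, and a factorization give the unordered pairs $(r_h,c_h)$. We call this *decoding* $\mathcal R$. When two coefficients coincide, one sample fewer still leaves only a short list of possibilities.

**Lemma 4.3 (Decoding with a missing sample).** *Let $\mathcal R$ be regular, with $c_h=c_g$ for some $h\ne g$. From $\mathcal R(z_0),\dots,\mathcal R(z_{2H-2})$, one can compute in polynomial time a list of at most $4H^2$ regular functions that contains $\mathcal R$.*

The proof is in Appendix A.

### 4.2 Head Matching Without Additional Queries

**Candidate coordinates.** Draw independent standard Gaussian vectors $u_1,\dots,u_d,q_1,\dots,q_d$ and an independent uniform $\lambda\in[1,2]$. Set
$$
\mathcal R_i=\mathcal R_{(u_i),q_1},\qquad a_h=u_1^\top W_hq_1,\qquad \ell(x)=\max\{x,-\lambda x\}.
$$
The function $\ell$ is needed only for tied models. The following conditions hold with probability one (Appendix B).

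- **(G1)** Both $(u_i)$ and $(q_j)$ are bases, and every $\mathcal R_i$ is regular.
- **(G2)** If $u_i^\top v_h=u_i^\top v_g$, then $v_h=v_g$. If $a_h=0$, then $W_h=0$. The numbers $\ell(a_h)$ are distinct.

The learner queries the $d$ sequences $[u_i^\top]$, which give $v_{\rm sum}$ and every $\mathcal R_i(0)$. It also samples each $\mathcal R_i$ at $z_1,\dots,z_{2H-1}$, except that for $d\ge2$ it holds back the sample $\mathcal R_d(z_{2H-1})$.

Decoding $\mathcal R_1$ gives the pairs $(a_h,u_1^\top v_h)$, which we use to label the heads. If $d=1$, recovery is complete, so assume $d\ge2$. By (G2), the learner now knows whether the model is tied. If it is not, the learner asks for the held-back sample and decodes every $\mathcal R_i$. If it is, the learner decodes $\mathcal R_1,\dots,\mathcal R_{d-1}$ and applies Lemma 4.3 to $\mathcal R_d$.

Let $\Lambda$ consist of $0$, the numbers $\ell(a_h)$, and the numbers $\log r$ and $c$ from every pair $(r,c)$ of every decoded or candidate function. Then $|\Lambda|=O(dH+H^3)$. Call $x\in\mathbb R^d$ *listed* if $u_k^\top x\in\Lambda$ for all $k$. Every $v_h$ and every $W_hq_1$ is listed.

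**Reading a vector from one number.** For $\beta\ge1$, call a set *$\beta$-spaced* if it lies in $[-\beta,\beta]$ and its distinct elements differ by at least $1/\beta$. The next lemma is the familiar digit extraction behind Kronecker substitution.

**Lemma 4.4 (Digit extraction).** *Let $x_1,\dots,x_n$ belong to a known $\beta$-spaced set $\Lambda$, and let $0<\delta\le1/(20\beta^2)$. If $|y-\sum_{k=1}^n\delta^{k-1}x_k|\le\beta\delta^n$, then $|y-x_1|\le1/(10\beta)$, and all $x_k$ can be computed from $y$ in $O(n|\Lambda|)$ operations.*

*Proof.* We have $|y-x_1|\le\beta(\delta+\dots+\delta^n)\le2\beta\delta\le1/(10\beta)$. Hence $x_1$ is the element of $\Lambda$ nearest to $y$. Repeat with $(y-x_1)/\delta$ and $n-1$. ∎

The learner computes $\beta$ such that $\Lambda$ is $\beta$-spaced, and sets $\delta=1/(20\beta^2)$ and $\eta=\beta\delta^d/2$. It draws independent uniform $\xi_{ik}\in[0,\delta^d/(2d)]$ and defines
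$$
w_i=\sum_{k=1}^d(\delta^{k-1}+\xi_{ik})\,u_k,\qquad i\in[d]. \tag{3}
$$

**Lemma 4.5 (Vector readout).** *Let $x$ be listed, and let $y$ be within $\eta$ of a convex combination of $w_1^\top x,\dots,w_d^\top x$. Then $x$ can be computed from $y$ in polynomial time, and $|y-u_1^\top x|\le1/(10\beta)$.*

*Proof.* Each $w_i^\top x$ is within $\eta$ of $\sum_k\delta^{k-1}u_k^\top x$, so $y$ is within $2\eta=\beta\delta^d$ of this sum. Lemma 4.4 gives the stated bound and every $u_k^\top x$. These determine $x$ by (G1). ∎

**Paired queries.** For $1\le i<j\le d$, define
$$
q_{ij}=\begin{cases}q_j,&i=1,\\ q_j-q_i,&i\ge2,\end{cases}
\qquad \mathcal R_{ij}=\mathcal R_{(w_i,w_j),\,q_{ij}}.
$$
The learner samples each $\mathcal R_{ij}$ at $z_1,\dots,z_{2H}$. One more condition holds with probability one (Appendix B).

- **(G3)** The $w_i$ form a basis, every $\mathcal R_{ij}$ is regular, and $w_i^\top v_h\ne w_j^\top v_h$ for all $h$ and $i\ne j$.

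**Lemma 4.6 (Paired decoding).** *Under (G1)–(G3), the learner can compute each unordered set*
$$
D_{ij}=\{(v_h,\ w_i^\top W_hq_{ij},\ w_j^\top W_hq_{ij}):h\in[H]\}
$$
*in polynomial time. If the model is not tied, it can then compute $\operatorname{Can}(M)$ in polynomial time.*

*Proof.* Decode $\mathcal R_{ij}$ and take any resulting pair $(r_h,c_h)$. By (1), $c_h$ is a convex combination of $w_i^\top v_h$ and $w_j^\top v_h$. Lemma 4.5 therefore recovers $v_h$ from $c_h$. The numbers $\alpha=e^{w_i^\top W_hq_{ij}}$ and $\alpha'=e^{w_j^\top W_hq_{ij}}$ satisfy
$$
\alpha+\alpha'=r_h,\qquad (w_i^\top v_h)\,\alpha+(w_j^\top v_h)\,\alpha'=c_hr_h. \tag{4}
$$
This system is nonsingular by (G3). Solving it and taking logarithms gives $D_{ij}$.

Suppose the $v_h$ are distinct. Then $v_h$ identifies the triple of head $h$ in each $D_{ij}$. By (G2), $u_i^\top v_h$ identifies the pair of head $h$ in each $\mathcal R_i$, so $W_hq_1$ is known.

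For fixed $i$, the learner thus knows the products of $w_i^\top W_h$ with $q_1$ and with the $d-1$ vectors $q_{ij}$ ($j>i$) and $q_{ji}$ ($j<i$). For $i=1$, the latter vectors are $q_2,\dots,q_d$. For $i\ge2$, they are $q_i$ and, up to sign, $q_j-q_i$ for $j\notin\{1,i\}$. In both cases they form a basis together with $q_1$. This determines every $w_i^\top W_h$, and hence $W_h$. ∎

### 4.3 Matching Heads with Equal Value Vectors

For a tied model, the learner has saved one query, but it cannot yet match the triples of heads that share a value vector. We spend the saved query on an input where the unknown contributions of the heads have very different magnitudes.

**Lemma 4.7 (Matching with one query).** *Under (G1)–(G3), one further query of length three and polynomially many operations recover $\operatorname{Can}(M)$.*

*Proof.* For each label $h$, the learner knows $a_h$. It also knows $v_h$, since by (G2) the number $u_1^\top v_h$ selects it among the vectors in $D_{12}$. Order the labels so that $\ell(a_1)<\dots<\ell(a_H)$.

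*Step 1: encoding a matrix in one score.* Let $\Gamma_0$ contain $0$, all scores in the sets $D_{ij}$, and their negatives. Let $\Gamma=\Gamma_0+\Gamma_0$. Then $\Gamma$ has polynomial size and contains $w_i^\top W_hq_j$ for all $h$, $i$, and $j\ge2$. Indeed, this score occurs in $D_{1j}$ if $i\in\{1,j\}$, and otherwise we write $q_j=(q_j-q_i)+q_i$.

Choose $\beta'\ge2\beta$ such that $\Gamma$ is $\beta'$-spaced. By Lemma 4.5, $|w_i^\top x|\le2\beta$ for listed $x$. Hence all $w_i^\top v_h$ and all $w_i^\top W_hq_j$, including those with $j=1$, lie in $[-\beta',\beta']$. Set
$$
\epsilon=\min\Big\{\frac1{20\beta'^2},\frac{\eta}{2\beta'}\Big\},\qquad
u=\sum_{i=1}^d\epsilon^{i-1}w_i,\qquad q=\sum_{j=1}^d\epsilon^{d(j-1)}q_j.
$$
Write $b_h=u^\top v_h$, which is known, and
$$
s_h=u^\top W_hq=\sum_{i,j}\epsilon^{(i-1)+d(j-1)}\,w_i^\top W_hq_j. \tag{5}
$$

We claim that $W_h$ can be computed from any $y$ with $|y-s_h|\le\beta'\epsilon^{d^2}$. Such a $y$ is within $2\beta'\epsilon\le\eta$ of $w_1^\top W_hq_1$, so Lemma 4.5 gives $W_hq_1$. Subtract from $y$ the $d$ terms of (5) with $j=1$, and divide by $\epsilon^d$. Lemma 4.4, applied to $\Gamma$, gives the remaining $d^2-d$ scores. This proves the claim.

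*Step 2: separating the heads.* Lemma 4.5 also gives $|s_h-a_h|\le1/(10\beta)$ and, in the same way, $|b_h-u_1^\top v_h|\le1/(10\beta)$. The numbers $0$, $a_h$, $\ell(a_h)$, and $u_1^\top v_h\ne0$ all belong to $\Lambda$, and $\ell$ is $2$-Lipschitz. Therefore
$$
\operatorname{sign}s_h=\operatorname{sign}a_h,\qquad
\frac1{2\beta}\le|b_h|\le2\beta,\qquad
\ell(s_h)-\ell(s_k)\ge\frac1{2\beta}\quad(h>k). \tag{6}
$$
When $a_h=0$, the first assertion holds because $W_h=0$.

Let $T=\max\{2\epsilon^{-d^2},\,2\beta\log(120H\beta^2)\}$, and query $X=[(q+Tu)^\top;(q-\lambda Tu)^\top;q^\top]$. Then
$$
\frac{F_M(X)-q^\top v_{\rm sum}}{T}=\sum_{h=1}^Hb_h\,\phi(Ts_h),\qquad
\phi(x)=\frac{e^x-\lambda e^{-\lambda x}}{1+e^x+e^{-\lambda x}}.
$$
Define $\chi(x)=\phi(x)-1$ for $x\ge0$ and $\chi(x)=\phi(x)+\lambda$ for $x<0$. Written over the denominator of $\phi$, the function $|\chi|$ has numerator $1+(1+\lambda)e^{-\lambda x}$ in the first case and $\lambda+(1+\lambda)e^x$ in the second. These numerators lie in $[1,5]$, and the denominator lies in $[e^{\ell(x)},3e^{\ell(x)}]$. Thus
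$$
\tfrac13e^{-\ell(x)}\le|\chi(x)|\le5e^{-\ell(x)}. \tag{7}
$$

*Step 3: removing one head at a time.* Let $Y_k=\sum_{h\ge k}b_h\chi(Ts_h)$. The learner knows the $b_h$ and the signs of the $s_h$, so the response gives $Y_1$.

Suppose $Y_k$ is known. By (6) and (7), the terms with $h>k$ contribute to $Y_k/b_k$ at most
$$
20H\beta^2e^{-T/(2\beta)}\,e^{-T\ell(s_k)}\le\tfrac16e^{-T\ell(s_k)}
$$
in absolute value. Hence $e^{T\ell(s_k)}|Y_k/b_k|\in[1/6,6]$, and $-T^{-1}\log|Y_k/b_k|$ is within $2/T$ of $\ell(s_k)$. Dividing by $1$ or $-\lambda$, according to the sign of $s_k$, gives $s_k$ with error at most $2/T\le\epsilon^{d^2}$.

Step 1 now recovers $W_k$ exactly. The learner computes the exact $s_k$ from it and subtracts $b_k\chi(Ts_k)$ to obtain $Y_{k+1}$. After $H$ steps, every head is known. ∎

## 5 Recovery Guarantees and Extensions

### 5.1 Exact Recovery and Query Complexity

**Theorem 5.1 (Exact recovery with one query per parameter).** *Let $d,H\ge1$. For every model $M$ with $H$ canonical heads, Algorithm 1 returns $\operatorname{Can}(M)$ with probability one. It runs in polynomial time and makes exactly*
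$$
H(d^2+d)
$$
*value queries, in at most three rounds. Each query has length at most $L_H\le3\lceil2\sqrt H\rceil$.*

*Proof.* Conditions (G1)–(G3) hold with probability one. For $d=1$, decoding $\mathcal R_1$ recovers the model with $2H$ queries. Let $d\ge2$. If the model is not tied, Lemma 4.6 proves correctness, and the number of queries is
$$
d+d(2H-1)+2H\binom d2=H(d^2+d).
$$
If it is tied, Lemma 4.7 proves correctness. Its query replaces the held-back sample, so the count is the same. The length bound follows from (2) and $L_H\ge3$. Queries occur in lines 1, 3, and 4 for an untied model, and in lines 1, 4, and 6 for a tied one. The computation consists of $O(d^2)$ decodings and the polynomial-time procedures of Lemmas 4.3, 4.6, and 4.7. ∎

> **Algorithm 1: Exact recovery with $H(d^2+d)$ value queries**
>
> 1. Draw $u_i$, $q_j$, and $\lambda$. Query every $[u_i^\top]$ and sample every $\mathcal R_i$ at $z_1,\dots,z_{2H-1}$, holding back $\mathcal R_d(z_{2H-1})$ if $d\ge2$.
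> 2. Decode $\mathcal R_1$. If $d=1$, return the heads.
> 3. If the model is tied, apply Lemma 4.3 to $\mathcal R_d$. Otherwise, ask for the held-back sample.
> 4. Form $\Lambda$, draw the $w_i$ by (3), and sample every $\mathcal R_{ij}$ at $z_1,\dots,z_{2H}$.
> 5. Compute the sets $D_{ij}$. If the model is not tied, return the heads by Lemma 4.6.
> 6. Ask the query of Lemma 4.7 and return the heads.

**Further variants.** Appendix C shows that $N_\star+1$ queries suffice with no upper bound on $H$. It also gives a nonadaptive polynomial-time algorithm whose leading constant is arbitrarily close to one, and a low-rank algorithm for untied models that is within $H$ queries of optimal.

### 5.2 A Matching Lower Bound

A learner may choose its queries as discontinuous functions of earlier responses, so the map from parameters to responses need not be continuous. Counting parameters is therefore not by itself a proof. We assume only that the learner's queries, stopping decision, and output are Borel functions of its random seed and the earlier responses.

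An *analytic family of dimension $D$* is a family $(M_\theta)$, indexed by a nonempty open set $\Theta\subseteq\mathbb R^D$, whose parameters are real-analytic in $\theta$ and whose canonical representations are pairwise distinct.

**Theorem 5.2 (Query lower bound).** *Fix an analytic family of dimension $D\ge1$ and any adaptive randomized learner. For Lebesgue-almost every $\theta$, the probability that the learner outputs $\operatorname{Can}(M_\theta)$ after fewer than $D$ queries is zero. In particular, the optimal number of queries for $H$ canonical heads is exactly $H(d^2+d)$.*

*Proof.* First consider deterministic learners. We show by induction on $n$ that, for every family of dimension $D>n$, the Borel set $G$ on which a learner succeeds within $n$ queries is null. If $n=0$, or if the learner stops without a query, then $G$ has at most one point.

Otherwise, let $X$ be the first query and let $f(\theta)=F_{M_\theta}(X)$, which is analytic. We may treat each connected component of $\Theta$ separately. If $f$ is constant, the first query can be omitted, and the induction hypothesis applies.

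If $f$ is not constant, then $\nabla f\ne0$ outside a null set. The set where $\nabla f\ne0$ is covered by countably many analytic coordinate charts in which $f$ is the first coordinate. In such a chart, each nonempty slice $\{f=y\}$ is an analytic family of dimension $D-1>n-1$. On this slice, the continuation of the learner after response $y$ is a fixed deterministic learner with $n-1$ queries left. By induction, $G$ meets every slice in a null set. Fubini's theorem shows that $G$ is null.

For a randomized learner, apply this conclusion to each seed and use Fubini's theorem again. Finally, the ordered $H$-head canonical models form an open subset of $\mathbb R^{N_\star}$. It is covered by countably many balls, each small enough to contain at most one ordering of any model. Each ball is an analytic family of dimension $N_\star$, and Theorem 5.1 attains the resulting bound. ∎

### 5.3 Recovery from Three-Token Sequences

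Length two is insufficient for $H\ge2$. As Zhang et al. (2026) note, the heads $(W,v)$ and $(-W,v)$ together output $(x_1+x_2)^\top v$ on two tokens, whatever $W$ is. The length in the next theorem is therefore optimal.

**Theorem 5.3 (Deterministic three-token recovery).** *Given $d$ and $H_0$, a deterministic adaptive learner recovers every model with at most $H_0$ canonical heads in finitely many operations. It makes at most $H_0(d^2+d)+1$ queries, all in $\mathbb Q^{3\times d}$.*

*Proof.* Encode a canonical head by $(A_h,v_h)$, where $(A_h)_{ij}=e^{(W_h)_{ij}}$. Order the heads lexicographically, and pad the list to length $H_0$ with the encoding of the head $(0,0)$. The encodings form a semialgebraic set $\mathcal S_0\subset\mathbb R^{H_0(d^2+d)}$ with one point per canonical model. Since $e^{x^\top W_hq}=\prod_{i,j}(A_h)_{ij}^{x_iq_j}$, the response to a rational query $X$ is an analytic semialgebraic function $f_X$ on the region where all $(A_h)_{ij}>0$.

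Any finite collection of pairs of distinct points of $\mathcal S_0$ is separated by a single $f_X$ with $X\in\mathbb Q^{3\times d}$. Indeed, by Proposition 3.1, the output difference for each pair is a nonzero analytic function of $X$. The product of these differences is nonzero on an open set, which contains a rational point.

Let $\mathcal S$ be the semialgebraic set of encodings consistent with the responses so far. Suppose $\dim\mathcal S=k\ge1$. Every semialgebraic set is a finite disjoint union of connected semialgebraic analytic submanifolds (Bochnak, Coste, and Roy 1998, Section 2.9). Choose two points in each positive-dimensional piece of $\mathcal S$, and take $X$ separating all these pairs. Then $f_X$ is nonconstant on each such piece, so every level set of $f_X$ in $\mathcal S$ has dimension less than $k$.

This last property is a first-order statement over the reals, with the earlier responses as parameters. Tarski–Seidenberg quantifier elimination decides it using finitely many arithmetic operations and comparisons. The learner therefore finds a suitable $X$ by enumerating $\mathbb Q^{3\times d}$, and queries it.

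After at most $H_0(d^2+d)$ queries, $\mathcal S$ is finite. One more query, found in the same way and injective on $\mathcal S$, leaves a single point. Quantifier elimination and polynomial factorization give its coordinates, and logarithms give the $W_h$. ∎

## 6 Conclusion

Exact recovery of $H$ canonical attention heads takes precisely $H(d^2+d)$ scalar value queries. This number is attained in polynomial time, for every canonical model, with three rounds of sequences of length $O(\sqrt H)$.

These results concern exact responses and exact arithmetic. The directions in (3) are nearly parallel and the scale in Lemma 4.7 is very large, so we make no claim of numerical stability. We also leave open whether length-three queries allow exact recovery in polynomial time, and whether the extra query in Theorem 5.3 is necessary.

# Supplementary Material

## A Decoding with a Missing Sample

This section proves Lemma 4.3. The samples leave a one-parameter family of interpolants. We express equality of two coefficients as a polynomial equation in the parameter, and then show that this equation is nontrivial.

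**The candidate list.** Apply Lemma 4.2 with $Z=\{z_0,\dots,z_{2H-2}\}$. Compute a basis $(P_0,Q_0),(\tilde P,\tilde Q)$ of $\mathcal V$ with $Q_0$ monic of degree $H$ and $\deg\tilde Q<H$. Put $(P_t,Q_t)=(P_0,Q_0)+t(\tilde P,\tilde Q)$. The true pair $(P,Q)$ occurs at some real $t_\star$. Define the resultant
$$
S(t,y)=\operatorname{Res}_z\big(Q_t,\ P_t+yzQ_t'\big)=\prod_{Q_t(\zeta)=0}\big(P_t(\zeta)+y\,\zeta\,Q_t'(\zeta)\big).
$$
It is a Sylvester determinant of order $2H$, with degree at most $2H$ in $t$ and at most $H$ in $y$. Let $\Delta(t)$ be its discriminant as a polynomial of formal degree $H$ in $y$. Then $\deg\Delta\le2H(2H-2)$. Both $S$ and $\Delta$ can be computed in polynomial time by evaluating determinants and interpolating.

Whenever the roots $\zeta$ of $Q_t$ are simple and nonzero, $S(t,\cdot)$ has degree $H$, and its roots are the numbers
$$
-\frac{P_t(\zeta)}{\zeta\,Q_t'(\zeta)}. \tag{8}
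$$
At $t_\star$ these are $c_1,\dots,c_H$, so $\Delta(t_\star)=0$. The learner lists the regular functions $P_t/Q_t$ for which $t$ is a real root of $\Delta$. It remains to prove that $\Delta\not\equiv0$.

**The discriminant is nonzero.** For the proof, translate $t$ so that $t_\star=0$. Lemma 4.2 gives
$$
\tilde PQ-P\tilde Q=\gamma\,z\,\omega(z),\qquad \omega(z)=\prod_{k=1}^{2H-2}(z-z_k),\qquad\gamma\ne0.
$$
The right side has no negative root, so $\tilde Q(-r_h)\ne0$. Define the real rational functions
$$
\psi=\frac{\tilde Q}{Q},\qquad \kappa=-\frac{\gamma\,\omega}{\psi'Q^2}.
$$
The poles of $\psi$ on the Riemann sphere are exactly $-r_1,\dots,-r_H$.

For small $t\ne0$, the roots $\zeta$ of $Q_t$ are simple and nonzero, and they satisfy $\psi(\zeta)=-1/t$. Substituting $t=-Q(\zeta)/\tilde Q(\zeta)$ gives
$$
P_t(\zeta)=-\frac{\gamma\,\zeta\,\omega(\zeta)}{\tilde Q(\zeta)},\qquad
Q_t'(\zeta)=-\frac{\psi'(\zeta)\,Q(\zeta)^2}{\tilde Q(\zeta)}.
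$$
Thus (8) equals $\kappa(\zeta)$.

Suppose $\Delta\equiv0$. For every small $t\ne0$, two distinct points then have $\psi=-1/t$ and the same value of $\kappa$. The map $(\psi,\kappa)$ is therefore not injective on the complement of any finite set. Hence $z\notin\mathbb R(\psi,\kappa)$.

Lüroth's theorem states that every field strictly between $\mathbb R$ and $\mathbb R(z)$ is generated by one rational function. Consequently, $\psi=\psi_0\circ\sigma$ and $\kappa=\kappa_0\circ\sigma$ for real rational functions $\psi_0,\kappa_0,\sigma$, where $\sigma$ has degree $\nu\ge2$.

We next locate the critical points of $\sigma$. The differential
$$
\kappa\,d\psi=-\gamma\,\frac{\omega(z)}{Q(z)^2}\,dz
$$
has order $1$ at $z_1,\dots,z_{2H-2}$, order $-2$ at each $-r_h$, and order $0$ elsewhere, including infinity. It is the pullback of $\kappa_0\,d\psi_0$ by $\sigma$. At a point $p$ where $\sigma$ has local degree $\nu_p$, we therefore have
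$$
\operatorname{ord}_p(\kappa\,d\psi)+1=\nu_p\big(\operatorname{ord}_{\sigma(p)}(\kappa_0\,d\psi_0)+1\big).
$$
The left side is $\pm1$ except at $z_1,\dots,z_{2H-2}$. Thus every critical point of $\sigma$ is one of these positive numbers. Since $\nu\ge2$, the Riemann–Hurwitz formula gives at least one critical point, say $z_k$.

Every point in the fiber of $\sigma$ through $-r_1$ is a pole of $\psi$, so it is negative and not critical. This fiber therefore consists of $\nu$ distinct negative numbers $p_1<\dots<p_\nu$. On $[p_i,p_{i+1}]$, the map $\sigma$ takes values in the circle $\mathbb R\cup\{\infty\}$, has no critical point, and returns to its initial value. It must then map $[p_i,p_{i+1})$ onto the whole circle.

The value $\sigma(z_k)$ lies on this circle. It has at least $\nu-1$ negative preimages, as well as the preimage $z_k$ of multiplicity at least two. This gives at least $\nu+1$ preimages for a map of degree $\nu$, a contradiction. ∎

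## B Probability-One Conditions

We use the fact that a nonzero real-analytic function on Euclidean space vanishes only on a null set.

Apart from the condition on $\ell$, every failure of (G1) or (G2) is the vanishing of a nonzero polynomial in the Gaussian vectors. The polynomials are the two determinants, $u_i^\top(W_h-W_g)q_1$ for $h\ne g$, $u_i^\top v_h$, $u_i^\top(v_h-v_g)$ for $v_h\ne v_g$, and $u_1^\top W_hq_1$ for $W_h\ne0$. Given $a_h\ne a_g$, the equality $\ell(a_h)=\ell(a_g)$ holds for at most one $\lambda$. This proves (G1) and (G2).

With probability one, $W_hq_{ij}\ne W_gq_{ij}$ for all $h\ne g$ and $i<j$. Condition on the Gaussian vectors and $\lambda$. They determine $\delta$, and $(w_1,\dots,w_d)$ then has a density on $\mathbb R^{d\times d}$.

For $\mathcal R_{ij}$, the quantities $r_h-r_g$ and $c_h$ are analytic on this space. At $w_i=w_j=w$, they equal $2(e^{w^\top W_hq_{ij}}-e^{w^\top W_gq_{ij}})$ and $w^\top v_h$, so neither is identically zero. The polynomials $\det[w_1,\dots,w_d]$ and $(w_i-w_j)^\top v_h$ are also nonzero. This proves (G3). ∎

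## C Further Exact-Recovery Variants

### C.1 Recovery with No Bound on $H$

Given a bound $H_0\ge H$, Kim and Kim use $4H_0d^2-2H_0+1$ queries. The following result needs no such bound.

**Theorem C.1 (Unknown head count).** *A learner that knows only $d$ recovers every model with $H\ge1$ canonical heads with probability one, in polynomial time, using $N_\star+1$ queries of length at most $L_H$.*

*Proof.* Let $p_s(t)=e^{st}/(2+e^{st})$. In their proof of Proposition 3.1, Kim and Kim show that the functions $p_s$ with distinct real $s$ are linearly independent.

After obtaining $v_{\rm sum}$, draw an independent Gaussian $t$ and query $X_{2,1}((tu_1),q_1)$. This reveals $y=\sum_hc_h\,p_{\log r_h}(t)$, where $(r_h,c_h)$ are the pairs of $\mathcal R_1$.

For $k=1,2,\dots$, extend the samples of $\mathcal R_1$ to $z_0,\dots,z_{2k-1}$ and attempt to decode with $k$ heads. Accept $k$ if the result is regular and its pairs reproduce $y$. The candidates do not depend on $t$. For $k<H$, linear independence makes the discrepancy a nonzero analytic function of $t$, so $k$ is rejected with probability one. The value $k=H$ is accepted.

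Now continue Algorithm 1, reusing the samples. Only the test query is additional. ∎

### C.2 Nonadaptive Recovery

**Theorem C.2 (Nonadaptive queries).** *Nonadaptive queries of length at most $L_H$ recover every model with $H$ canonical heads with probability one, with either of the following costs:*

1. *at most $N_\star+1$ queries and finitely many operations;*
2. *for any integer $k\ge1$, $N_\star+(2H-1)\big(d-1+d\lceil(d-1)/k\rceil\big)$ queries and $H^{O(k)}\operatorname{poly}(d)$ operations.*

*Proof.* Ask the $N_\star$ queries of Section 4.2 with $w_i=u_i$, holding nothing back. The argument of Appendix B still gives (G1)–(G3).

Decoding $\mathcal R_i$ gives at most $H$ candidates for each of $u_i^\top v_h$ and $u_i^\top W_hq_1$. For each pair decoded from $\mathcal R_{ij}$, solve (4) with all candidate coefficients, discarding singular systems and nonpositive solutions. This gives at most $H^3$ candidates for each of its two scores. Writing $q_j=(q_j-q_i)+q_i$ where needed, we obtain a list $\Lambda_{ij}$ of at most $H^6$ numbers that contains $u_i^\top W_hq_j$ for every $h$.

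Only finitely many models fit these lists. By Proposition 3.1 and analyticity, one independent Gaussian query in $\mathbb R^{3\times d}$ separates their canonical representations with probability one. This proves the first claim.

For the second, we use a grouped form of the additive matching of Kim and Kim. Draw independent Gaussian scalars $\xi_2,\dots,\xi_d$. Partition $\{2,\dots,d\}$ into $\lceil(d-1)/k\rceil$ sets $J$ of size at most $k$. Decode the one-perturbation functions at
$$
(u_1+\xi_iu_i,\ q_1)\quad(i\ge2),\qquad
\Big(u_i,\ q_1+\sum_{j\in J}\xi_jq_j\Big)\quad(\text{all }i,J).
$$
Each is regular with probability one. Each costs $2H-1$ queries, since its value at zero is known.

Every decoded score is a known linear combination of at most $k+1$ list entries belonging to one head. The lists do not depend on the $\xi_j$, so distinct tuples of entries give distinct combinations with probability one. Searching $H^{O(k)}$ tuples therefore recovers the entries. The first family links $u_i^\top W_hq_1$ to $a_h$, and the second links every $u_i^\top W_hq_j$ to $u_i^\top W_hq_1$. The pairs of $\mathcal R_i$ then supply $u_i^\top v_h$. ∎

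### C.3 Low-Rank Recovery

For heads of rank at most $\rho$, Kim and Kim use $O(H\rho d)$ queries and nuclear-norm minimization. For untied models, we determine the optimal count up to an additive $H$, and the algorithm needs no convex programming.

**Theorem C.3 (Low-rank heads).** *Let $2\le\rho\le d$ be known, and set $p=\rho(2d-\rho)+d$. Untied models with $\operatorname{rank}W_h\le\rho$ for all $h$ can be recovered with probability one, in polynomial time, from $2H\lceil p/2\rceil$ queries of length at most $L_H$. At least $Hp$ queries are necessary.*

*Proof.* Assign degree $d-1$ to the vertices $1,\dots,\rho$ and degree $\rho-1$ to the other vertices of $[d]$. The degrees sum to $p-2d$. If this is odd, then $\rho<d$, and we increase the last degree by one.

A loopless multigraph with prescribed degrees exists whenever their sum is even and no degree exceeds the sum of the others (Hakimi 1962). Both conditions hold here. The graph can be built by repeatedly joining two vertices of largest remaining degree.

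Run Algorithm 1 with one paired decoding per edge $\{i,j\}$, using the perturbations $(w_i,w_j)$ and a fresh Gaussian final token. The query count is $2Hd+2H\lceil(p-2d)/2\rceil=2H\lceil p/2\rceil$. The arguments of Appendix B and Lemma 4.6 give every $v_h$, every $W_hq_1$, and all edge scores with their head labels.

For $i\le\rho$, the row $w_i^\top W_h$ has been evaluated on $d$ independent Gaussian vectors, so it is known. With probability one, these $\rho$ rows span the row space of $W_h$. Every other row $w_i^\top W_h$ lies in this fixed space of dimension at most $\rho$ and has been evaluated on at least $\rho$ independent Gaussian vectors. These evaluations determine it with probability one.

For the lower bound, the matrices of rank exactly $\rho$ form an analytic manifold of dimension $\rho(2d-\rho)$. The class therefore contains an analytic family of dimension $Hp$, and Theorem 5.2 applies. ∎
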